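\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{\textbf{WHEN IS LINEARITY REDUNDANT IN TU-GAMES? DECISION PROCEDURES AND AN UNDECIDABILITY THEOREM}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearity can be removed from some characterizations of solutions for TU-games and not from others. We ask whether a general method can tell which. We consider all games on a fixed player set, finite lists of axioms with rational coefficients, and solutions that pay nothing in the zero game. An \emph{augmentation axiom}, such as null player neutrality, fairness or weak monotonicity, is a linear restriction on how payoffs change when one game is added to another. Every consistent list of such axioms has a linear solution. If the axioms are equalities, every solution coincides, on each finite set of games, with a linear solution plus a polynomial in additive functions of the worths. If the linear solutions form a bounded set, every solution is Lipschitz, and all anonymous solutions are linear exactly when a rank-one test is passed. In both cases an algorithm decides whether the axioms and anonymity imply linearity, with no continuity or measurability assumed. If we also allow linear equations on the payoffs in single games, a class that contains the null player property and symmetry, the same question is undecidable for every sufficiently large number of players.
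\end{abstract}

\textbf{Keywords}: TU-games, linearity, null player neutrality, monotonicity, anonymity, decidability.

\textbf{JEL Codes}: C71, C65, D71

\section{Introduction}

The axiomatic theory of games with transferable utility (TU-games) began with an axiom that it has been trying to avoid ever since. Additivity, or its stronger form linearity, reduces a characterization to a computation on a basis \citep{Shapley53}, but it is hard to defend as a principle of distribution. \citet{Young85} and \citet{Chun91} obtained the Shapley solution without it, and \citet{Brink07} did the same for equal division. \citet{Brink13} used linearity to characterize the convex combinations of these two solutions, and \citet{Casajus14} then proved that it follows from their other axioms. Further characterizations without linearity are due to \citet{Brink01}, \citet{Casajus11}, \citet{Beal15}, \citet{Yokote17} and \citet{Basteck23}. Each of these results treats particular axioms.

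A recent paper shows how delicate the matter is. \citet{GMS26} study \emph{null player neutrality}: if a game in which a player is null is added to another game, her payoff may react only to the added worth of the grand coalition. With efficiency, symmetry and linearity, this axiom yields the affine combinations of the Shapley and equal division solutions. Here linearity is indispensable, and a Hamel basis shows that even additivity is too weak. Yet when null players are replaced by nullifying players, linearity is not needed at all. The same paper distinguishes throughout between a \emph{neutrality} axiom, which compares a game with its augmentations, and the corresponding \emph{property}, which restricts the payoffs in a single game.

We take up the question behind these results: given a list of axioms, can one determine whether it implies linearity? The answer depends on the distinction just mentioned. We call an axiom an \emph{augmentation axiom} if it places linear restrictions on the change in payoffs caused by adding a game. The restriction may concern one payoff, the total of a coalition, a difference, or any other linear combination. We call an axiom \emph{pointwise} if it imposes a linear equation on the payoffs in each game of some subspace. Throughout, the player set is fixed, all games are admitted, the lists are finite with rational coefficients, and solutions are normalized to pay nothing in the zero game.

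Our first results concern augmentation axioms that are equalities. Theorem~\ref{thm_poly} describes all their solutions, including the non-measurable ones. On each finite set of games, a solution is a linear solution plus a polynomial in additive functions of the worths. The Hamel example of \citet{GMS26} is the case of degree one. Theorem~\ref{thm_neutral} deduces that, under anonymity, linearity is redundant exactly when an explicit finite system of linear equations has only the zero solution.

We then allow inequalities. Theorem~\ref{thm_transfer} shows that every consistent list of augmentation axioms has a linear solution. If the linear solution is unique, there is no other solution. If the linear solutions form a bounded set, as they do under efficiency and weak monotonicity, every solution is Lipschitz. Theorem~\ref{thm_rank} gives a necessary and sufficient condition for all anonymous Lipschitz solutions to be linear. The condition refers only to linear solutions and can be checked in finitely many steps.

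Our last result shows that no such method exists once pointwise axioms are admitted as well. For every sufficiently large number of players, Theorem~\ref{thm_undec} gives a family of characterizations of equal division for which no algorithm can decide whether linearity may be deleted. This remains true if solutions are required to be smooth.

To our knowledge, neither general criteria of this kind nor an undecidability result have appeared before. The closest work is that of \citet{Casajus14} and \citet{Yokote17}, who derive linearity from specific monotonicity axioms. Our tools come from outside game theory, and we credit them where they are used.

Section~\ref{sec_prel} sets out the framework. Section~\ref{sec_neutral} treats equalities and Section~\ref{sec_mono} treats inequalities. Section~\ref{sec_further} proves undecidability, and Section~\ref{sec_concl} concludes.

\section{Preliminaries}\label{sec_prel}

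Fix a set $N$ of $n\geq 3$ \textbf{players}. A \textbf{TU-game} is a function $v:2^N\to\R$ with $v(\varnothing)=0$. Listing the worths identifies the space $\V$ of games with $\R^d$, where $d=2^n-1$. A game is \emph{rational} if all its worths are rational. For nonempty $T\subseteq N$, the game $u_T$ equals $1$ on the supersets of $T$ and the game $e_T$ equals $1$ on $T$; both vanish elsewhere. We write $\one_S\in\R^N$ for the indicator vector of $S$, and $i$ for $\{i\}$.

Player $i$ is \emph{null} in $v$ if $v(S\cup i)=v(S)$ for all $S$, and \emph{nullifying} if $v(S\cup i)=0$ for all $S$. A permutation $\pi$ of $N$ acts on games by $(\pi v)(\pi S)=v(S)$ and on vectors by $(\pi a)_{\pi(i)}=a_i$. Two players are \emph{symmetric} in $v$ if their transposition fixes $v$.

A \textbf{solution} is an arbitrary map $\varphi:\V\to\R^N$. The \emph{Shapley solution} $\varphi^{Sh}$ is the linear solution with $\varphi^{Sh}(u_T)=\one_T/|T|$. The \emph{equal division solution} is $\varphi^{ED}(v)=v(N)\one_N/n$.

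\medskip
\textbf{Efficiency}. For each $v\in\V$, $\one_N\cdot\varphi(v)=v(N)$.

\textbf{Anonymity}. For each $v\in\V$ and each permutation $\pi$, $\varphi(\pi v)=\pi\varphi(v)$.

\textbf{Symmetry}. Players who are symmetric in $v$ receive the same payoff in $\varphi(v)$.
\medskip

Anonymity implies symmetry. We now define the lists of axioms to be studied.

\medskip
\textbf{Augmentation system}. A finite set $\Sigma$ of triples $(w_k,\ell_k,c_k)$, where $w_k$ is a rational game, $\ell_k\in\Q^N$ and $c_k\in\Q$. A solution \emph{satisfies} $\Sigma$ if $\varphi(\mathbf 0)=0$ and
\begin{equation}\label{eq_ax}
\ell_k\cdot\bigl(\varphi(v+tw_k)-\varphi(v)\bigr)\geq tc_k
\qquad\text{for all $k$, all $v\in\V$ and all } t\geq0 .
\end{equation}

The normalization $\varphi(\mathbf 0)=0$ is harmless: it follows from efficiency and symmetry, and \eqref{eq_ax} is unaffected by adding a constant vector to $\varphi$. We call $\Sigma$ a \textbf{neutrality system} if it contains $(w,-\ell,-c)$ whenever it contains $(w,\ell,c)$. In that case \eqref{eq_ax} is an equality, valid for all real $t$.

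Many familiar axioms require
\[
\ell\cdot\bigl(\varphi(v+w)-\varphi(v)\bigr)\geq c(w)\qquad\text{for all $v\in\V$ and $w\in C$},
\]
where $C$ is a rational polyhedral cone and $c$ is a rational linear functional. Such a requirement is equivalent to \eqref{eq_ax} for a finite set of rational generators of $C$, because we can add the generators one at a time. Table~\ref{tab} gives examples. For null player neutrality, the original formulation compares $v+w$ with $v+u$, and we take the difference $w-u$ as the added game. In this form it is the constrained marginality of \citet{Basteck23}.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lll}
\toprule
Axiom & Condition on the added game $w$ & $\ell$\\
\midrule
Efficiency & none & $\one_N$\\
Coalitional strategic equivalence & $i$ is null & $\one_i$\\
Null player neutrality & $i$ is null and $w(N)=0$ & $\one_i$\\
Nullifying player neutrality & $i$ is nullifying & $\one_i$\\
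Fairness & $i$ and $j$ are symmetric & $\one_i-\one_j$\\
\midrule
Strong monotonicity & $w(S\cup i)\geq w(S)$ for all $S$ & $\one_i$\\
Weak monotonicity & the same, and $w(N)\geq0$ & $\one_i$\\
Weak coalitional monotonicity & $w=te_S$ with $t\geq 0$ & $\one_S$\\
\bottomrule
\end{tabular}
\caption{Augmentation axioms. Here $c(w)=w(N)$ for efficiency and $c=0$ otherwise. The first five give neutrality systems.}\label{tab}
\end{table}

The linear solutions of $\Sigma$, anonymous or not, form the polyhedron
\[
\Lin(\Sigma)=\{L:\V\to\R^N \text{ linear}\;:\;\ell_k\cdot Lw_k\geq c_k\text{ for all }k\}.
\]
An index $k$ is \emph{binding} if $\ell_k\cdot Lw_k=c_k$ for every $L\in\Lin(\Sigma)$.

An anonymous solution that obeys a triple $(w,\ell,c)$ also obeys $(\pi w,\pi\ell,c)$. Whenever anonymity is involved, we therefore assume that $\Sigma$ is closed under these relabelings. Averaging $\pi\circ L\circ\pi^{-1}$ over $\pi$ then shows that a nonempty $\Lin(\Sigma)$ has an anonymous element. We say that \textbf{linearity is redundant} for a list of axioms if every anonymous solution that satisfies them is linear.

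\section{Neutrality axioms}\label{sec_neutral}

In this section $\Sigma$ is a neutrality system with $\Lin(\Sigma)\neq\varnothing$. Theorem~\ref{thm_transfer} will show that otherwise there is no solution at all.

\medskip
\textbf{Neutral polynomial}. A polynomial map $P:\V^m\to\R^N$, vanishing at the origin, such that for each $k$ the number $\ell_k\cdot P$ does not change when a multiple of $w_k$ is added to any one argument. It is \emph{anonymous} if $P(\pi v_1,\dots,\pi v_m)=\pi P(v_1,\dots,v_m)$ for all $\pi$.
\medskip

For an additive function $\sigma:\R\to\R$, let $\sigma v$ be the game $S\mapsto\sigma(v(S))$.

\begin{theorem}\label{thm_poly}
Let $\Sigma$ be a neutrality system and let $L\in\Lin(\Sigma)$. A solution $\varphi$ satisfies $\Sigma$ if and only if, for each finite set $Y\subset\V$, there are an integer $m$, a neutral polynomial $P$ on $\V^m$ and additive functions $\sigma_1,\dots,\sigma_m$ such that
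\begin{equation}\label{eq_poly}
\varphi(v)=Lv+P(\sigma_1v,\dots,\sigma_mv)\qquad\text{for all }v\in Y .
\end{equation}
If $\varphi$ and $L$ are anonymous, $P$ can be chosen anonymous.
\end{theorem}

The proof rests on a completeness lemma: a linear identity that holds for all polynomial solutions can be derived from finitely many instances of the axioms.

To state it, fix finitely many pairs $(w_k,\ell_k)\in\Q^p\times\Q^N$. Call $f:\Q^p\to\R^N$ \emph{admissible} if $\ell_k\cdot f(y+tw_k)=\ell_k\cdot f(y)$ for all $k$, $y\in\Q^p$ and $t\in\Q$. Let $R$ be the ring of finite real combinations of symbols $x^y$, $y\in\Q^p$, with $x^yx^z=x^{y+z}$. An element of the free module $R^N$ is a finite sum $\mu=\sum_jx^{y_j}a_j$ with $a_j\in\R^N$, and we put
\[
\langle\mu,f\rangle=\sum_j a_j\cdot f(y_j).
\]
The elements $(x^{y+tw_k}-x^y)\ell_k$, with $y\in\Q^p$ and $t\in\Q$, are called \emph{instances}. Their real span $\mathcal N$ is a submodule of $R^N$.

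We use Krull's intersection theorem \citep[Theorem 10.17]{AM69}: if $\mathfrak m$ is an ideal of a Noetherian ring and $M$ is a finitely generated module, every element of $\bigcap_r\mathfrak m^rM$ is annihilated by some element of $1+\mathfrak m$. This algebraic approach to difference equations goes back to \citet{Lefranc58}. His solutions involve exponentials as well as polynomials, and the point of the lemma is that polynomials suffice here.

\begin{lemma}\label{lem_complete}
If $\mu\in R^N$ satisfies $\langle\mu,P\rangle=0$ for every admissible polynomial map $P$, then $\mu\in\mathcal N$. Consequently, on each finite set, every admissible map agrees with some admissible polynomial map.
\end{lemma}

\begin{proof}
Suppose that $\mu\notin\mathcal N$. Then the ideal $\{r\in R:r\mu\in\mathcal N\}$ lies in a maximal ideal $\mathfrak q$. Put
\[
J=\{k: x^{tw_k}-1\in\mathfrak q\text{ for all }t\in\Q\},\qquad K=\operatorname{span}_\Q\{w_k:k\in J\}.
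\]
The points $y$ with $x^y-1\in\mathfrak q$ form a group, so they include all of $K$. For each $k\notin J$ choose $t_k$ with $x^{t_kw_k}-1\notin\mathfrak q$, and let $\beta$ be the product of these elements. Then $\beta\notin\mathfrak q$, and $\beta\ell_k\in\mathcal N$ for $k\notin J$.

Write $\mu=\sum_j x^{y_j}\mu_j$, where the $y_j$ lie in distinct cosets of $K$ and all exponents in $\mu_j$ lie in $K$. These exponents and the $w_k$, $k\in J$, generate a lattice $\Lambda$ that spans $K$. Let $R_0$ be the subring spanned by the $x^y$, $y\in\Lambda$. It is a ring of Laurent polynomials in finitely many variables, hence Noetherian. Let $\mathfrak m$ be its ideal generated by the $x^y-1$, $y\in\Lambda$, so that $\mathfrak m\subseteq\mathfrak q$. Let $\mathcal N_0\subseteq R_0^N$ be the submodule generated by
\[
(x^{w_k}-1)\ell_k\quad(k\in J),\qquad \ell_k\quad(k\notin J).
\]
Note that $\beta\mathcal N_0\subseteq\mathcal N$.

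We claim that $\mu_j\in\mathcal N_0+\mathfrak m^rR_0^N$ for all $j$ and all $r\geq1$. Take any real linear functional on $R_0^N$ that vanishes on this subspace. It has the form $\langle\cdot,P\rangle$ for a map $P:\Lambda\to\R^N$. All differences of order $r$ of $P$ vanish, so $P$ is a polynomial and extends to $K$. For $k\notin J$ we have $\ell_k\cdot P=0$. For $k\in J$ the polynomial $\ell_k\cdot P$ has period $w_k$, so it is constant in that direction.

Let $\rho$ be a linear projection of $\Q^p$ onto $K$. Let $g$ be a scalar polynomial that is constant on the cosets of $K$, equals $1$ at $y_j$, and vanishes at the other points $y_{j'}$. Then
\[
\widetilde P(y)=g(y)\,P(\rho(y-y_j))
\]
is an admissible polynomial map. Hence $\langle\mu_j,P\rangle=\langle\mu,\widetilde P\rangle=0$, which proves the claim.

Krull's theorem, applied to $R_0^N/\mathcal N_0$, gives $\gamma_j\in1+\mathfrak m$ with $\gamma_j\mu_j\in\mathcal N_0$. The product $\beta\prod_j\gamma_j$ multiplies $\mu$ into $\mathcal N$ and does not belong to $\mathfrak q$. This contradicts the choice of $\mathfrak q$.

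For the last assertion, let $f$ be admissible and $Y$ finite. The restrictions to $Y$ of admissible polynomial maps form a subspace of $(\R^N)^Y$. Any functional that vanishes on this subspace is given by an element of $\mathcal N$, so it vanishes on $f|_Y$. Thus $f|_Y$ belongs to the subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_poly}]
We begin with sufficiency. Since $w_k$ is rational, $\sigma(v+tw_k)=\sigma v+\sigma(t)w_k$ for every additive $\sigma$. Hence the right-hand side of \eqref{eq_poly}, regarded as a solution on all of $\V$, satisfies $\Sigma$. Each condition in $\Sigma$ involves at most two games at a time, so $\varphi$ satisfies $\Sigma$ too.

For necessity, enlarge $Y$ so that it contains $\mathbf 0$ and is closed under permutations. Choose real numbers $t_1,\dots,t_m$, linearly independent over $\Q$, whose rational span contains all worths of the games in $Y$. Extend them to a Hamel basis, and let $\sigma_r:\R\to\Q$ be the coordinate of $t_r$. Then $v=\sum_rt_r\,\sigma_rv$ for $v\in Y$. On $m$-tuples of rational games define
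\[
f(y_1,\dots,y_m)=(\varphi-L)(t_1y_1+\dots+t_my_m).
\]
This map is admissible for the pairs formed by $\ell_k$ and a tuple with $w_k$ in one position and zeros elsewhere. By Lemma~\ref{lem_complete}, an admissible polynomial $P$ agrees with $f$ at the tuples $(\sigma_1v,\dots,\sigma_mv)$, $v\in Y$. It vanishes at the origin, it is neutral by continuity, and it satisfies \eqref{eq_poly}. If $\varphi$ and $L$ are anonymous, each $\pi\circ P\circ\pi^{-1}$ has the same properties, and their average is anonymous.
\end{proof}

The number of arguments and the degree in \eqref{eq_poly} depend on $Y$. For the question of redundancy, both can be bounded. The degree bound below adapts the argument of \citet{Noether16} for invariants of finite groups.

\begin{theorem}\label{thm_neutral}
For a neutrality system $\Sigma$ with $\Lin(\Sigma)\neq\varnothing$, the following are equivalent.
\begin{itemize}
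\item[(a)] Linearity is redundant for $\Sigma$.
\item[(b)] Exactly one anonymous solution satisfies $\Sigma$.
\item[(c)] The only anonymous neutral polynomial on $\V^d$ of degree at most $n!$ is zero.
\end{itemize}
In particular, an algorithm decides whether they hold.
\end{theorem}

\begin{proof}
Fix an anonymous $L\in\Lin(\Sigma)$. Its existence shows that (b) implies (a).

Assume (a), and let $L'\neq L$ be another anonymous solution of $\Sigma$, necessarily linear. Take an additive function $\sigma$ that is not linear. Then $v\mapsto Lv+(L'-L)(\sigma v)$ is anonymous and satisfies $\Sigma$. It is not linear on the line through a rational game $w$ with $L'w\neq Lw$. This contradiction proves (b).

Suppose that (c) fails for a polynomial $P$. Then $P(y_1,\dots,y_d)\neq0$ for some rational games $y_r$. Take $t_1,\dots,t_d$ linearly independent over $\Q$, with coordinate functions $\sigma_r$ as above. Formula \eqref{eq_poly} defines an anonymous solution of $\Sigma$ that differs from $L$ at $\sum_rt_ry_r$. So (b) fails.

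Suppose that (b) fails. Theorem~\ref{thm_poly} gives an anonymous neutral polynomial $P_0$ and games with $P_0(v_1,\dots,v_m)\neq0$. Index $d$ new arguments $y_S\in\V$ by the nonempty coalitions, and consider
\[
(y_S)_S\longmapsto P_0\Bigl(\sum_Sv_1(S)y_S,\dots,\sum_Sv_m(S)y_S\Bigr).
\]
This is an anonymous neutral polynomial on $\V^d$, and it is nonzero at $(e_S)_S$. Its homogeneous components are also anonymous and neutral. We may thus choose a nonzero homogeneous anonymous neutral polynomial $P$ on $\V^d$ of least degree $r\geq1$.

Assume that $r>n!$. For $h\in\V^d$, let $\partial_h$ be the derivative in direction $h$, and expand
\[
\prod_\pi(X-\partial_{\pi h})=X^{n!}+\sum_{j=1}^{n!}X^{n!-j}D_j .
\]
The operator $D_j$ has constant coefficients, is homogeneous of order $j$, and is invariant under permutations. So $D_jP$ is an anonymous neutral polynomial, homogeneous of degree $r-j\geq1$. By minimality it vanishes. Substituting $X=\partial_h$ makes the product zero, and therefore $\partial_h^{n!}P=0$. Then $r!\,P(h)=\partial_h^rP=0$ for every $h$, a contradiction. Hence $r\leq n!$ and (c) fails.

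Finally, (c) says that a finite homogeneous system of rational linear equations in the coefficients of $P$ has only the zero solution. This can be decided by elimination.
\end{proof}

These theorems place the contrast found by \citet{GMS26} in a general pattern. Under anonymity, a neutrality system can do without linearity only if it singles out one solution, as nullifying player neutrality and efficiency do. If it leaves a family of linear solutions, the proof above produces additive solutions outside that family.

\begin{remark}
For efficiency and null player neutrality, the Hamel example of \citet{GMS26} is \eqref{eq_poly} with $L=\varphi^{Sh}$, $m=1$ and $P=n(\varphi^{ED}-\varphi^{Sh})$. Higher degrees also occur. For instance, $P(v)=v(N)(\varphi^{ED}(v)-\varphi^{Sh}(v))$ is an anonymous neutral polynomial, and it gives a smooth solution whose rate of redistribution depends on $v(N)$.
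\end{remark}

\section{Monotonicity axioms}\label{sec_mono}

We now turn to arbitrary augmentation systems. The first result says that the linear solutions control all the others. It uses neither efficiency nor anonymity.

\begin{theorem}\label{thm_transfer}
Let $\varphi$ be any solution that satisfies an augmentation system $\Sigma$.
\begin{itemize}
\item[(i)] $\Lin(\Sigma)$ is nonempty.
\item[(ii)] For each binding $k$, $\varphi$ satisfies \eqref{eq_ax} with equality.
\item[(iii)] If $\Lin(\Sigma)$ is bounded, $\varphi$ is Lipschitz, with a constant that depends only on $\Sigma$.
\item[(iv)] If $\Lin(\Sigma)=\{L\}$, then $\varphi=L$.
\end{itemize}
\end{theorem}

For a smooth $\varphi$ this is easy, since each derivative of $\varphi$ belongs to $\Lin(\Sigma)$. A general solution need not be measurable, so we need a substitute for the derivative that uses only finitely many games. We obtain it from the differentiation formula for box splines \citep{BHR93}. Multiplying all $w_k$ and $c_k$ by a positive integer does not change \eqref{eq_ax}, so we may assume that $w_k\in\Z^d$.

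\begin{lemma}\label{lem_spline}
There are finitely supported probability distributions $p_k$ on $\Z^d$, with $p_k(0)>0$, having the following property. For every $f:\Z^d\to\R^N$ there is a linear map $M:\V\to\R^N$ such that, for all $k$,
\[
Mw_k=\sum_{y\in\Z^d}p_k(y)\bigl(f(y+w_k)-f(y)\bigr).
\]
\end{lemma}

\begin{proof}
Take a smooth, nonnegative, compactly supported function on $\R^d$ that is positive on $[-1,1]^d$. Divide it by the sum of its integer translates, and call the result $\psi$. Then $\psi(0)>0$ and $\sum_{y\in\Z^d}\psi(z+y)=1$ for all $z$. The commuting operators
\[
(T_kg)(z)=\int_0^1g(z-sw_k)\,ds
\]
preserve all these properties. Let $\Psi$ be the result of applying every $T_j$ to $\psi$, and $\Psi_k$ the result of applying all of them except $T_k$. Since $\Psi=T_k\Psi_k$,
\[
\partial_{w_k}\Psi(z)=\Psi_k(z)-\Psi_k(z-w_k).
\]
Let $p_k$ be the restriction of $\Psi_k$ to $\Z^d$, and define $Mw=-\sum_{y\in\Z^d}\partial_w\Psi(y)f(y)$. This finite sum is linear in $w$. For $w=w_k$, a shift of the summation index gives the stated identity.
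\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_transfer}]
For $t>0$ define the slack
\[
\delta_k(v,t)=t^{-1}\ell_k\cdot\bigl(\varphi(v+tw_k)-\varphi(v)\bigr)-c_k\geq0 .
\]
Fix $v$ and $t$, and apply Lemma~\ref{lem_spline} to $f(y)=\varphi(v+ty)/t$. The resulting map $M$ satisfies
\begin{equation}\label{eq_slack}
\ell_k\cdot Mw_k-c_k=\sum_yp_k(y)\,\delta_k(v+ty,t)\geq p_k(0)\,\delta_k(v,t)\geq0 .
\end{equation}
So $M\in\Lin(\Sigma)$, which proves (i). If $k$ is binding, the left-hand side is zero, which proves (ii).

Let $\Lin(\Sigma)$ be bounded. By \eqref{eq_slack} there is a constant $C$, depending only on $\Sigma$, such that
\begin{equation}\label{eq_bound}
\bigl|\ell_k\cdot\bigl(\varphi(v+tw_k)-\varphi(v)\bigr)\bigr|\leq C|t|\qquad\text{for all $k$, $v$ and $t\in\R$}.
\end{equation}
No nonzero linear map $M$ has $\ell_k\cdot Mw_k=0$ for all $k$, because $\Lin(\Sigma)$ would then contain a line. Hence every polynomial map that is admissible for the pairs $(w_k,\ell_k)$ has zero derivative and is constant. By Lemma~\ref{lem_complete}, each element $(x^{e_S}-1)\one_i$ is a finite linear combination of instances. Fix such a combination and evaluate it on the map $y\mapsto\varphi(v+ty)$. Using \eqref{eq_bound} for each instance gives
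\[
|\varphi_i(v+te_S)-\varphi_i(v)|\leq C'C|t|,
\]
where $C'$ depends only on $\Sigma$. The games $e_S$ form a basis, so (iii) follows.

If $\Lin(\Sigma)=\{L\}$, the indices need not all be binding, but the binding ones already determine $L$. Indeed, if $\ell_k\cdot Mw_k=0$ for all binding $k$, then $L+\varepsilon M\in\Lin(\Sigma)$ for small $\varepsilon$, so $M=0$. By (ii), $\varphi-L$ satisfies \eqref{eq_bound} with $C=0$ for the binding indices. Repeating the last argument with these indices shows that $\varphi-L$ is constant, hence zero.
\end{proof}

Thus an impossibility theorem stated with linearity and an augmentation system stays true without linearity. So does a uniqueness theorem, for solutions with $\varphi(\mathbf 0)=0$.

We next describe the Lipschitz solutions. Let $\mathcal F$ be the finite family of subspaces of $\V$ spanned by subsets of $\{w_k:k\text{ binding}\}$, including the zero subspace. For $K\in\mathcal F$ put
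\begin{align*}
A_K&=\{a\in\R^N:\ell_k\cdot a=0\text{ for every binding $k$ with }w_k\notin K\},\\
G_K&=\{\pi:\pi v-v\in K\text{ for all }v\in\V\}.
\end{align*}
A \emph{$K$-transfer} is a Lipschitz map $\tau:\V\to A_K$ that is constant on the cosets of $K$ and has $\tau(\mathbf 0)=0$. Adding a $K$-transfer preserves every binding equality: either $w_k\in K$ and $\tau$ does not react to $w_k$, or $\ell_k\cdot\tau=0$.

The next proof uses averaging projections, as in the periodic decomposition problem studied by Laczkovich and R\'ev\'esz and by Gajda; see the survey of \citet{Farkas13}.

\begin{proposition}\label{prop_dec}
Every Lipschitz solution $\varphi$ of an augmentation system is the sum of a linear map and $K$-transfers $\tau_K$, $K\in\mathcal F$. If $\varphi$ is anonymous, the transfers can be chosen with $\tau_{\pi K}=\pi\circ\tau_K\circ\pi^{-1}$ for all $\pi$ and $K$.
\end{proposition}

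\begin{proof}
Let $\mathcal B$ be the space of Lipschitz functions $g:\V\to\R$ with $g(\mathbf 0)=0$, and let $I$ be the set of binding indices. For $k\in I$ let $\mathcal B_k$ consist of those $g\in\mathcal B$ with $g(v+rw_k)=g(v)+g(rw_k)$ for all $v$ and all $r\in\R$.

Since $\R$ is abelian, its bounded functions admit an invariant mean: a translation-invariant linear functional $\mathfrak M$ whose value lies between the infimum and the supremum. Define $E_k:\mathcal B\to\mathcal B$ by
\[
(E_kg)(v)=\mathfrak M_t\bigl[g(v+tw_k)-g(tw_k)\bigr].
\]
The function of $t$ is bounded because $g$ is Lipschitz. We need three facts.
\begin{itemize}
\item $E_kg\in\mathcal B_k$, since translation invariance gives $E_kg(v+rw_k)-E_kg(rw_k)=E_kg(v)$.
\item $E_kg=g$ for $g\in\mathcal B_k$, since the function being averaged is then the constant $g(v)$.
\item $E_k\mathcal B_j\subseteq\mathcal B_j$, since $E_kg(v+rw_j)=E_kg(v)+g(rw_j)$ for $g\in\mathcal B_j$ and all $v$.
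\end{itemize}

Fix an order on $I$. For $J\subseteq I$ let $Q_J$ be the product, in this order, of the operators $E_k$ for $k\in J$ and $1-E_k$ for $k\in I\setminus J$. The $Q_J$ sum to the identity. By the three facts, $Q_J$ maps into $\mathcal B_k$ if $k\in J$, and annihilates $\mathcal B_k$ if $k\in I\setminus J$.

Take $L\in\Lin(\Sigma)$, put $f=\varphi-L$, and let $f_J=Q_Jf$, coordinate by coordinate. By Theorem~\ref{thm_transfer}(ii), $\ell_k\cdot f\in\mathcal B_k$ for $k\in I$. Hence $\ell_k\cdot f_J=0$ for $k\in I\setminus J$. So $f_J$ takes values in $A_K$, where $K=\operatorname{span}\{w_k:k\in J\}$. Moreover $f_J(v+h)=f_J(v)+f_J(h)$ for all $h\in K$, and by continuity $f_J$ is linear on $K$. If $\rho$ is a linear projection onto $K$, then $f_J\circ\rho$ is linear and $f_J-f_J\circ\rho$ is a $K$-transfer. Summing over $J$ gives the decomposition.

If $\varphi$ is anonymous, it equals the average of the maps $\pi\circ\varphi\circ\pi^{-1}$. Relabeling preserves the set of binding triples, so $A_{\pi K}=\pi A_K$. We may therefore replace $\tau_K$ by the average over $\pi$ of $\pi\circ\tau_{\pi^{-1}K}\circ\pi^{-1}$, and average the linear part likewise.
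\end{proof}

This leads to a criterion that involves only linear solutions.

\medskip
\textbf{Rank-one test}. Whenever two elements of $\Lin(\Sigma)$ differ by a map $v\mapsto\xi(v)a$, with $\xi$ a nonzero linear functional and $a\in\R^N\setminus\{0\}$, there is a permutation $\pi$ with $\xi\circ\pi=\xi$ and $\pi a\neq a$.
\medskip

Think of $\xi$ as a statistic of the game and of $a$ as a pattern of payments. If the axioms allow these payments to be made at two different rates, they also allow the rate to vary with the statistic. Anonymity excludes this only when the statistic cannot distinguish between players whom $a$ treats differently. Rank-one differences play a similar role in the calculus of variations \citep{Ball87}, from which we borrow the idea.

\begin{theorem}\label{thm_rank}
For an augmentation system $\Sigma$ with $\Lin(\Sigma)\neq\varnothing$, the following are equivalent.
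\begin{itemize}
\item[(a)] Every anonymous Lipschitz solution of $\Sigma$ is linear.
\item[(b)] $\Sigma$ passes the rank-one test.
\item[(c)] For each $K\in\mathcal F$ other than $\V$, no nonzero vector of $A_K$ is fixed by all of $G_K$.
\end{itemize}
An algorithm decides whether they hold. If $\Lin(\Sigma)$ is bounded, they hold if and only if linearity is redundant for $\Sigma$.
\end{theorem}

\begin{proof}
By averaging, choose an anonymous $L^*\in\Lin(\Sigma)$ that satisfies all non-binding inequalities strictly. If $\psi$ is Lipschitz, vanishes at $\mathbf 0$ and preserves the binding equalities, then $L^*+\varepsilon\psi$ satisfies $\Sigma$ for small $\varepsilon>0$.

(a) implies (b). Suppose the test fails for $\xi$ and $a$. Then $(\ell_k\cdot a)\,\xi(w_k)=0$ for every binding $k$. Choose a game $v_0$ such that $\xi(v_0)\neq0$, and $\xi(\pi^{-1}v_0)\neq\xi(v_0)$ whenever $\xi\circ\pi\neq\xi$. This only requires avoiding finitely many hyperplanes. Let $g:\R\to\R$ be smooth and compactly supported, equal to $1$ at $\xi(v_0)$, and equal to $0$ at zero and at the other numbers $\xi(\pi^{-1}v_0)$. Put
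\[
\psi(v)=\sum_\pi g\bigl(\xi(\pi^{-1}v)\bigr)\,\pi a .
\]
This map is anonymous and Lipschitz. Each term preserves the binding equalities, because the binding triples are closed under relabeling. Every permutation that fixes $\xi$ fixes $a$, so $\psi(v_0)$ is a positive multiple of $a$. Being bounded and nonzero, $\psi$ is not linear. Thus $L^*+\varepsilon\psi$ violates (a).

(b) implies (c). Suppose that $K\neq\V$ and that $G_K$ fixes some $a\in A_K\setminus\{0\}$. The group $G_K$ consists of the permutations that fix every functional vanishing on $K$. Any other permutation fixes only a proper subspace of these functionals. So there is a nonzero $\xi$, vanishing on $K$, whose stabilizer is exactly $G_K$. The map $v\mapsto\xi(v)a$ is a $K$-transfer. Hence $L^*$ and $L^*+\varepsilon\xi(\cdot)a$ both belong to $\Lin(\Sigma)$, and the test fails.

(c) implies (a). Decompose an anonymous Lipschitz solution as in Proposition~\ref{prop_dec}. For $\pi\in G_K$ we have $\pi K=K$, and so $\pi\tau_K(v)=\tau_K(\pi v)=\tau_K(v)$. By (c), $\tau_K=0$ for $K\neq\V$. A $\V$-transfer is zero by definition. Only the linear part remains.

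Linear programming identifies the binding indices, after which (c) requires finitely many computations in rational linear algebra. The last assertion follows from Theorem~\ref{thm_transfer}(iii).
\end{proof}

The test is often easy to apply by hand. We give one example of each outcome.

\begin{remark}
Efficiency and null player neutrality pass the test. Suppose two linear solutions differ by $\xi(\cdot)a$. Efficiency gives players with $a_i>0>a_j$. By neutrality, $\xi(u_T)$ takes one value for all $T\not\ni i$, and one value for all $T\not\ni j$. The singleton of a third player shows that these values coincide. So the transposition of $i$ and $j$ fixes $\xi$, but it does not fix $a$.

The same argument applies to weak monotonicity, which implies null player neutrality. In that case $\Lin(\Sigma)$ is bounded, since each $Lu_T$ lies in the unit simplex. We recover, for anonymous solutions, the theorem of \citet{Casajus14} that linearity is redundant.
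\end{remark}

\begin{remark}
Consider efficiency and the requirement that two players who are both null in the added game gain the same amount. The linear solutions $\varphi^{ED}$ and $\varphi^{ED}+\varphi^{Sh}_i(\cdot)(\one_i-\one_N/n)$ show that the test fails. Indeed, for any function $g$, the solution
\[
\varphi_i(v)=\varphi_i^{Sh}(v)-g\bigl(\varphi_i^{Sh}(v)\bigr)+\frac1n\sum_{j\in N}g\bigl(\varphi_j^{Sh}(v)\bigr)
\]
satisfies these axioms. It taxes the Shapley payoffs by an arbitrary schedule and shares the revenue equally.
\end{remark}

\section{Further insights: pointwise axioms}\label{sec_further}

The null player property restricts the payoffs in each game separately. The following definition captures axioms of this kind.

\medskip
\textbf{Pointwise axiom}. For a vector $\ell\in\Q^N$ and a subspace $U\subseteq\V$ given by rational equations, $\ell\cdot\varphi(v)=0$ for all $v\in U$.
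\medskip

The null player property, the nullifying player property and symmetry are finite lists of pointwise axioms. Under linearity, such axioms only add linear equations to the description of $\Lin(\Sigma)$. Without linearity, they change the nature of the problem.

\begin{theorem}\label{thm_undec}
There is an integer $n_0$ such that, for each fixed $n\geq n_0$, the following problem is undecidable: given a neutrality system and a finite list of pointwise axioms, determine whether linearity is redundant for them.

It is undecidable even for a family of lists with the following properties.
\begin{itemize}
\item[(i)] The neutrality system is the same for all lists, and it includes efficiency.
\item[(ii)] Each list implies anonymity, and its only linear solution is $\varphi^{ED}$.
\item[(iii)] Each list either has no other solution, or has an infinitely differentiable nonlinear solution.
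\end{itemize}
\end{theorem}

We use two results from group theory. Let $F_2$ be the free group on two generators and put $\Gamma_0=F_2\times F_2$.
\begin{itemize}
\item \citet{Mihailova58}: there is a subgroup $H=\langle h_1,\dots,h_r\rangle$ of $\Gamma_0$ such that no algorithm decides whether a word in the generators of $\Gamma_0$ represents an element of $H$.
\item \citet{Hsu99}, also \citet{Davis00}: every finitely generated right-angled Artin group embeds in $GL_q(\Z)$ for some $q$. These are the groups whose only defining relations say that certain pairs of generators commute.
\end{itemize}

\begin{proof}
The free product $\Gamma=\Gamma_0*\langle s\rangle$, with $s$ of infinite order, is a torsion-free right-angled Artin group. Fix an embedding and regard $\Gamma$ as a subgroup of $GL_q(\Z)$. Put $n_0=q^2+1$ and let $n\geq n_0$.

\emph{Step 1: the axioms.} For each player $i$, let $Y_i(v)$ be the $q\times q$ matrix whose entries, in a fixed order, are the numbers
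\[
\sum_{S\ni i,\ |S|=p}v(S),\qquad p=1,\dots,q^2 .
\]
For $1\leq p\leq n-1$, the vectors $\one_S$ with $|S|=p$ span $\R^N$. Hence the matrices $Y_i(v)$, $i\in N$, can be prescribed arbitrarily and independently. Also $Y_{\pi(i)}(\pi v)=Y_i(v)$.

Given a word $g\in\Gamma_0$, impose efficiency and the following axioms, for all distinct players $i,j,k$.
\begin{itemize}
\item[(A)] If $Y_i(w)=Y_j(w)=0$, then $\varphi_i(v+w)-\varphi_i(v)=\varphi_j(v+w)-\varphi_j(v)$ for all $v$.
\item[(B)] For each $b\in\{\Id,-\Id,h_1,\dots,h_r,s\}$: if $Y_i(v)=bY_j(v)$, then $\varphi_i(v)=\varphi_j(v)$.
\item[(C)] If $Y_i(v)=gsg^{-1}Y_j(v)$ and $Y_k(v)=0$, then $\varphi_i(v)+\varphi_j(v)=2\varphi_k(v)$.
\end{itemize}
Efficiency and (A) form a neutrality system that does not depend on $g$. The axioms (B) and (C) are pointwise and can be computed from $g$.

\emph{Step 2: their solutions.} By (A), there are functions $D_{ij}$ with $\varphi_i(v)-\varphi_j(v)=D_{ij}(Y_i(v),Y_j(v))$. Apply (B) with $b=\Id$ to games in which a third player $k$ has the same matrix as $j$, or the same matrix as $i$. This gives $D_{ij}=D_{ik}$ and $D_{ij}=D_{kj}$. So all the $D_{ij}$ equal a single function $D$.

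Put $f(X)=D(X,0)$. Comparing $i$ and $j$ with a player whose matrix is zero gives $D(X,Z)=f(X)-f(Z)$. In particular $f(0)=0$. Efficiency now yields
\begin{equation}\label{eq_f}
\varphi_i(v)=\frac{v(N)}n+f(Y_i(v))-\frac1n\sum_{j\in N}f(Y_j(v)).
\end{equation}
Axioms (B) and (C) say that, for all real $q\times q$ matrices $X$ and all $b$ listed in (B),
\begin{equation}\label{eq_group}
f(bX)=f(X),\qquad f(gsg^{-1}X)=-f(X).
\end{equation}
Conversely, every $f$ that satisfies \eqref{eq_group} vanishes at zero and defines, through \eqref{eq_f}, a solution of all the axioms.

Each solution \eqref{eq_f} is anonymous. If it is linear, then $f$ is odd. But $f$ is even by the case $b=-\Id$, so $f=0$. This proves (ii). It also shows that linearity is redundant exactly when \eqref{eq_group} forces $f=0$.

\emph{Step 3: the case $g\in H$.} The first equations in \eqref{eq_group} make $f$ invariant under the group generated by $H$ and $s$. This group contains $gsg^{-1}$. Hence $f=-f$, and $\varphi^{ED}$ is the only solution.

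\emph{Step 4: the case $g\notin H$.} Let $\Delta$ be the subgroup of $\Gamma$ generated by $H$, $s$ and $gsg^{-1}$. We first construct a homomorphism $\chi:\Delta\to\{\pm1\}$ that equals $1$ on $H$ and on $s$, and $-1$ on $gsg^{-1}$.

Let $\Gamma$ act on $\Gamma_0\times\{\pm1\}$ as follows. Elements of $\Gamma_0$ multiply the first coordinate on the left. The generator $s$ changes the sign when the first coordinate is the identity, and does nothing otherwise. This defines an action because $\Gamma$ is a free product. The element $gsg^{-1}$ fixes the first coordinate and changes the sign exactly when that coordinate is $g$. Thus each element of $\Delta$ acts as
\[
(z,\epsilon)\longmapsto(hz,\theta(z)\epsilon),
\]
where $h\in H$ and $\theta(z)=1$ for all but finitely many $z$. Assign to this element the value $\chi=\prod_{z\in Hg}\theta(z)$. Left multiplication by $H$ permutes the coset $Hg$, so $\chi$ is a homomorphism. This coset contains $g$ and does not contain the identity, so $\chi$ has the required values.

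Since $\Gamma$ is torsion-free, $-\Id\notin\Delta$. We can therefore extend $\chi$ to the group $\pm\Delta$ by setting $\chi(-\Id)=1$. Let $\beta$ be a smooth function on matrices with $\beta(\Id)=1$, supported in the ball of radius $1/2$ around $\Id$ for the operator norm. Define
\[
f(X)=\sum_{\gamma\in\pm\Delta}\chi(\gamma)\,\beta(\gamma^{-1}X).
\]
If $Z=\gamma^{-1}X$ lies in that ball, then $\|\gamma\|=\|XZ^{-1}\|\leq2\|X\|$. As $\gamma$ has integer entries, only finitely many terms are nonzero on any bounded set, and $f$ is smooth. The only integer matrix in the ball is $\Id$, so $f(\Id)=1$. Reindexing the sum gives $f(\gamma X)=\chi(\gamma)f(X)$ for all $\gamma\in\pm\Delta$, which implies \eqref{eq_group}. Hence \eqref{eq_f} is a smooth nonlinear solution.

Steps 3 and 4 prove (iii), and they show that linearity is redundant if and only if $g\in H$. An algorithm for redundancy would thus decide membership in $H$, which is impossible.
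\end{proof}

By (ii), the same family shows that it is undecidable whether such a list characterizes a single solution, and the result is unchanged if anonymity is replaced by symmetry or omitted. By (iii), it is also unchanged if solutions are required to be continuous or smooth. The axioms in the proof were designed to encode a computation, and we claim no normative appeal for them. They show that Theorem~\ref{thm_neutral} cannot be extended to a procedure that covers all pointwise axioms.

\section{Conclusions}\label{sec_concl}

For finite lists of rational axioms on the space of all games, we have identified two large classes in which the redundancy of linearity can be decided without any regularity assumption. For neutrality systems, it is settled by polynomials of bounded degree. For augmentation systems with a bounded set of linear solutions, it is settled by the rank-one test. We make no claim that either procedure is fast. When arbitrary pointwise axioms may be added and there are sufficiently many players, no procedure exists.

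Three questions remain open. First, for systems with non-binding inequalities and an unbounded set of linear solutions, Theorem~\ref{thm_rank} gives the answer only among Lipschitz solutions. Second, our criteria use anonymity. Symmetry is one particular list of pointwise axioms, and we do not know whether the problem for neutrality systems stays decidable when symmetry takes the place of anonymity. Third, our arguments use all games, and criteria for superadditive, convex or monotone games require separate work.

\begin{thebibliography}{99}

\bibitem[Atiyah and Macdonald(1969)]{AM69}
Atiyah, M.F., Macdonald, I.G. (1969). \emph{Introduction to Commutative Algebra}. Addison-Wesley.

\bibitem[Ball and James(1987)]{Ball87}
Ball, J.M., James, R.D. (1987). Fine phase mixtures as minimizers of energy. \emph{Archive for Rational Mechanics and Analysis} 100, 13--52.

\bibitem[Basteck and Huettner(2023)]{Basteck23}
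Basteck, C., Huettner, F. (2023). Coalitional manipulations and immunity of the Shapley value. arXiv:2310.20415.

\bibitem[B\'eal et~al.(2015)]{Beal15}
B\'eal, S., R\'emila, E., Solal, P. (2015). Axioms of invariance for TU-games. \emph{International Journal of Game Theory} 44, 891--902.

\bibitem[Casajus(2011)]{Casajus11}
Casajus, A. (2011). Differential marginality, van den Brink fairness, and the Shapley value. \emph{Theory and Decision} 71, 163--174.

\bibitem[Casajus and Huettner(2014)]{Casajus14}
Casajus, A., Huettner, F. (2014). Weakly monotonic solutions for cooperative games. \emph{Journal of Economic Theory} 154, 162--172.

\bibitem[Chun(1991)]{Chun91}
Chun, Y. (1991). On the symmetric and weighted Shapley values. \emph{International Journal of Game Theory} 20, 183--190.

\bibitem[Davis and Januszkiewicz(2000)]{Davis00}
Davis, M.W., Januszkiewicz, T. (2000). Right-angled Artin groups are commensurable with right-angled Coxeter groups. \emph{Journal of Pure and Applied Algebra} 153, 229--235.

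\bibitem[de~Boor et~al.(1993)]{BHR93}
de Boor, C., H\"ollig, K., Riemenschneider, S. (1993). \emph{Box Splines}. Springer.

\bibitem[Farkas and R\'ev\'esz(2013)]{Farkas13}
Farkas, B., R\'ev\'esz, Sz.Gy. (2013). The periodic decomposition problem. arXiv:1312.3798.

\bibitem[Gon\c{c}alves-Dosantos et~al.(2026)]{GMS26}
Gon\c{c}alves-Dosantos, J.C., Mart\'inez, R., S\'anchez-Soriano, J. (2026). Null player neutrality in TU-games: Egalitarian and Shapley solutions. arXiv:2605.20113.

\bibitem[Hsu and Wise(1999)]{Hsu99}
Hsu, T., Wise, D.T. (1999). On linear and residual properties of graph products. \emph{Michigan Mathematical Journal} 46, 251--259.

\bibitem[Lefranc(1958)]{Lefranc58}
Lefranc, M. (1958). Analyse spectrale sur $\Z_n$. \emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris} 246, 1951--1953.

\bibitem[Mihailova(1958)]{Mihailova58}
Mihailova, K.A. (1958). The occurrence problem for direct products of groups. \emph{Doklady Akademii Nauk SSSR} 119, 1103--1105.

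\bibitem[Noether(1916)]{Noether16}
Noether, E. (1916). Der Endlichkeitssatz der Invarianten endlicher Gruppen. \emph{Mathematische Annalen} 77, 89--92.

\bibitem[Shapley(1953)]{Shapley53}
Shapley, L.S. (1953). A value for $n$-person games. In: Kuhn, H.W., Tucker, A.W. (eds.), \emph{Contributions to the Theory of Games II}. Princeton University Press, 307--317.

\bibitem[van~den Brink(2001)]{Brink01}
van den Brink, R. (2001). An axiomatization of the Shapley value using a fairness property. \emph{International Journal of Game Theory} 30, 309--319.

\bibitem[van~den Brink(2007)]{Brink07}
van den Brink, R. (2007). Null or nullifying players: The difference between the Shapley value and equal division solutions. \emph{Journal of Economic Theory} 136, 767--775.

\bibitem[van~den Brink et~al.(2013)]{Brink13}
van den Brink, R., Funaki, Y., Ju, Y. (2013). Reconciling marginalism with egalitarianism: Consistency, monotonicity, and implementation of egalitarian Shapley values. \emph{Social Choice and Welfare} 40, 693--714.

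\bibitem[Yokote and Funaki(2017)]{Yokote17}
Yokote, K., Funaki, Y. (2017). Monotonicity implies linearity: Characterizations of convex combinations of solutions to cooperative games. \emph{Social Choice and Welfare} 49, 171--203.

\bibitem[Young(1985)]{Young85}
Young, H.P. (1985). Monotonic solutions of cooperative games. \emph{International Journal of Game Theory} 14, 65--72.

\end{thebibliography}

\end{document}
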